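# The largest geodesic distance on the Stiefel manifold at a given Frobenius distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the upper bound of Mataigne, Absil and Miolane on the geodesic $\beta$-distance of $\mathrm{St}(n,p)$ can be lowered when $\beta<1$. For $n\ge 2p$ and $\beta\in(0,\frac12]\cup[\frac9{10},1)$, we obtain the largest squared geodesic distance at every Frobenius distance $\delta$, with an additive error of at most $\pi^2$ in all dimensions. For $\frac12<\beta<\frac9{10}$, we lose a further factor $1.18$. Under the canonical metric, the known bound $d_{\mathrm c}\le\frac\pi2\delta$ becomes $d_{\mathrm c}^2\le L^2\delta^2+\frac{\pi^2}2$ with $L=1.204\ldots$, and no smaller $L$ works in all dimensions. The main tool is an upper bound, valid for $\beta\le\frac12$ and $n>p$, on the distance between $U$ and $\widetilde U$ by the eigenvalues of $U^T\widetilde U$. The matching examples come from a reverse inequality, valid for all $\beta<1$ when $U^T\widetilde U$ is normal.

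## 1. Introduction

Averaging and interpolating orthonormal frames require shortest paths on the Stiefel manifold
$$\mathrm{St}(n,p):=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}.$$
The usual metrics belong to the family of $\beta$-metrics [6], in which $\beta=\frac12$ is the canonical metric and $\beta=1$ is the Euclidean metric [3]. Numerical methods [8, 14] return a geodesic between two frames, but that geodesic need not be minimal. Results on the injectivity radius [1, 12] certify only geodesics of length at most $\pi$, whereas distances can be of order $\sqrt p$. Moreover, the canonical distance has no closed form when $2\le p\le n-2$ [13].

Mataigne, Absil and Miolane [7] therefore compare the geodesic distance $d_\beta$ with the Frobenius distance. They ask for a description of
$$M_\beta(\delta):=\max\{d_\beta(U,\widetilde U)\mid \|U-\widetilde U\|_{\mathrm F}=\delta\},\qquad 0\le\delta\le2\sqrt p.$$
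For $n\ge2p$ and $\beta\le1$, they prove $M_\beta(\delta)\le\frac\pi2\delta$, with a refinement for $\delta\le2$. They show that this bound is attained at $\delta=2\sqrt k$, $k=1,\dots,p$, when $\beta=1$. For $\beta<1$, their bound is inherited from the Euclidean metric and does not depend on $\beta$. To our knowledge, it is the best one available for $n\ge 2p$.

**Contributions.** In section 3, we define a function $\varphi_\beta$ on the unit disc by a minimization in one real variable. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $U^T\widetilde U$. In section 4, we prove for all $\beta<1$ that
$$d_\beta(U,\widetilde U)^2\ge\sum_j\varphi_\beta(\lambda_j)\qquad\text{if }U^T\widetilde U\text{ is normal},$$
with equality when the negative eigenvalues have even multiplicities. In section 5, we prove for $\beta\le\frac12$ that
$$d_\beta(U,\widetilde U)^2\le\sum_j\varphi_\beta(\lambda_j)+(1-\beta)\pi^2\qquad\text{for all }U,\widetilde U,$$
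and the constant is optimal. Section 6 bounds $d_\beta$ by a different method for $\frac9{10}\le\beta<1$.

In section 7, we combine these results. Let $F_\beta$ be the least concave majorant of $s\mapsto\varphi_\beta(1-2s)$ on $[0,1]$. For $n\ge2p$ and $\beta\in(0,\frac12]\cup[\frac9{10},1)$,
$$-\pi^2\le M_\beta(\delta)^2-p\,F_\beta\Big(\frac{\delta^2}{4p}\Big)\le(1-\beta)\pi^2 .$$
We then make $F_{1/2}$ explicit and estimate the diameter for $\beta<\frac12$. For $\frac12<\beta<\frac9{10}$, the left inequality still holds, but we prove the right one only up to a factor $1.18$ and a change of the additive constant.

**Notation.** Throughout, $n>p\ge1$, $0<\beta<1$ and
$$b:=\frac{\beta}{1-\beta},\qquad a(x):=\arccos^2x,\qquad J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Since $a'(\cos\psi)=-2\psi/\sin\psi$, the function $a$ is decreasing and convex on $[-1,1]$. We write $\mathrm{Skew}(p)$ for the real skew-symmetric $p\times p$ matrices, $I_{n\times p}$ for the first $p$ columns of $I_n$, and $X_\perp$ for an orthonormal completion of $X$. Eigenvalues are repeated according to algebraic multiplicity. Statement numbers from [7] refer to its 2024 arXiv version.

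## 2. Preliminaries on the Stiefel manifold

### 2.1. Metrics and geodesics

A tangent vector at $W\in\mathrm{St}(n,p)$ has the form $\Delta=WA+N$, with $A\in\mathrm{Skew}(p)$ and $W^TN=0$. Its norm is given by
$$\|\Delta\|_\beta^2=\operatorname{Tr}\big(\Delta^T(I_n-(1-\beta)WW^T)\Delta\big)=\beta\|A\|_{\mathrm F}^2+\|N\|_{\mathrm F}^2 .$$
The squared distance between two points is the least energy $\int_0^1\|\dot\gamma\|_\beta^2\,\mathrm dt$ of a curve joining them. We write $d_{\mathrm E}$ and $d_{\mathrm c}$ for the Euclidean and canonical distances.

The geodesic leaving $W$ with velocity $\Delta$ is, by [14] or [7, Thm. 2.1],
$$\gamma(t)=e^{t\Omega}We^{tK},\qquad \Omega:=2\beta WAW^T+NW^T-WN^T,\quad K:=(1-2\beta)A. \tag{2.1}$$
Along it, $\gamma^T\dot\gamma=A$ and $\|(I_n-\gamma\gamma^T)\dot\gamma\|_{\mathrm F}=\|N\|_{\mathrm F}$.

### 2.2. The matrix $U^T\widetilde U$

To a pair of frames we attach $Z:=U^T\widetilde U$. Its eigenvalues $\lambda_j$ lie in the closed unit disc, and
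$$\|U-\widetilde U\|_{\mathrm F}^2=2\sum_j(1-\operatorname{Re}\lambda_j). \tag{2.2}$$
Left and right multiplications by orthogonal matrices are isometries, and two pairs with the same $Z$ differ by a left multiplication. Hence, for fixed $n$, the distance depends only on the orthogonal similarity class of $Z$.

If $n\ge2p$, every $Z$ with $\|Z\|_2\le1$ occurs: take $U=I_{n\times p}$, and form $\widetilde U$ by stacking $Z$, $(I_p-Z^TZ)^{1/2}$ and zeros. In that range the distance is also independent of $n$, because each geodesic stays in a subspace of dimension $2p$ [7, Lem. 6.1].

### 2.3. Reduction to the Euclidean distance

The $\beta$-metrics are Cheeger deformations [2, 9]. We record this known fact at the level of distances.

**Lemma 2.1.** *For all $U,\widetilde U\in\mathrm{St}(n,p)$,*
$$d_\beta(U,\widetilde U)^2=\min_{C\in\mathrm{Skew}(p)}\big\{d_{\mathrm E}(U,\widetilde Ue^{-C})^2+b\|C\|_{\mathrm F}^2\big\}.$$

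*Proof.* Since $1+1/b=1/\beta$, the Cauchy–Schwarz inequality gives, in any Euclidean space,
$$\beta\|x+y\|^2\le\|x\|^2+b\|y\|^2. \tag{2.3}$$
Let $X$ be a Euclidean minimal geodesic from $U$ to $\widetilde Ue^{-C}$, and write $\dot X=XA+N$. The curve $X(t)e^{tC}$ ends at $\widetilde U$ and has squared $\beta$-speed $\beta\|A+C\|_{\mathrm F}^2+\|N\|_{\mathrm F}^2$. With (2.3), this proves "$\le$".

Conversely, let $\gamma$ be a minimal $\beta$-geodesic with $\dot\gamma(0)=UA+N$, and put $C=(1-\beta)A$. The curve $\gamma(t)e^{-tC}$ has Euclidean energy $\beta^2\|A\|_{\mathrm F}^2+\|N\|_{\mathrm F}^2$. Adding $b\|C\|_{\mathrm F}^2$ gives $d_\beta(U,\widetilde U)^2$. ∎

## 3. Bounds on the $\beta$-distance by the eigenvalues: overview

By (2.2), the squared Frobenius distance is a sum over the eigenvalues of $Z$. We look for a similar sum describing $d_\beta^2$. Lemma 2.1 suggests charging an eigenvalue $z$ the cost
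$$\varphi_\beta(z):=\min_{\kappa\in\mathbb R}\big\{a\big(\operatorname{Re}(ze^{-i\kappa})\big)+b\kappa^2\big\},\qquad|z|\le1. \tag{3.1}$$
This continuous function is the squared distance on a Berger sphere, whose cut locus was found by Sakai [11]. We need only the following properties.

**Lemma 3.1.** *Let $z=re^{i\theta}$ with $r\in[0,1]$ and $\theta\in[0,\pi]$.*

*(a) The minimum in (3.1) is attained at some $\kappa\in[0,\theta]$. In particular, $\varphi_\beta(e^{i\theta})=\beta\theta^2$, and $\varphi_\beta(c)=a(c)$ for $c\in[0,1]$.*

*(b) $\varphi_\beta(\bar z)=\varphi_\beta(z)\le\varphi_\beta(\operatorname{Re}z)\le a(\operatorname{Re}z)$.*

*(c) For every finitely supported probability measure $\nu$ on $\mathbb R$,*
$$a\Big(\int\operatorname{Re}(ze^{-i\kappa})\,\mathrm d\nu\Big)+b\int\kappa^2\,\mathrm d\nu\ge\varphi_\beta(z).$$
*The same holds for $\bar z$.*

*Proof.* Put $m(w):=\cos(\theta-\min\{\theta,\sqrt w\})$ for $w\ge0$. Then $\cos(\theta-\kappa)\le m(\kappa^2)$ for all $\kappa$. Replacing $\kappa$ by $\min\{\theta,|\kappa|\}$ therefore increases neither term of (3.1), which gives (a).

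For (b), the minimizers for $\operatorname{Re}z$ come in pairs $\pm\kappa$. Use for $z$ the one with $\operatorname{Im}z\,\sin\kappa\ge0$. The last inequality is the choice $\kappa=0$.

For (c), we have $m'(\kappa^2)=\sin(\theta-\kappa)/(2\kappa)$ for $0<\kappa\le\theta$. This is nonincreasing, because the numerator is concave in $\kappa$ and nonnegative at $0$. For $\kappa\ge\theta$, the derivative is zero. Thus $m$ is concave. With $\rho^2:=\int\kappa^2\,\mathrm d\nu$, Jensen's inequality bounds the left side from below by $a(r\,m(\rho^2))+b\rho^2$, which is at least $\varphi_\beta(z)$. For $\bar z$, reflect $\nu$. ∎

By (b), moving an eigenvalue vertically to the real axis preserves its contribution to (2.2) and does not lower its cost. This leads us to define, for $s\in[0,1]$,
$$f_\beta(s):=\varphi_\beta(1-2s),\qquad F_\beta:=\text{the least concave majorant of }f_\beta .$$
Since $f_\beta(0)=0$, $f_\beta(1)=\beta\pi^2$ and $f_\beta\le\pi^2$, we have
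$$\beta\pi^2s\le F_\beta(s)\le\pi^2. \tag{3.2}$$

## 4. A lower bound on the $\beta$-distance for normal matrices

### 4.1. The lower bound

We compare $\mathrm{St}(n,p)$ with a product of spheres, as in [10], but we choose the spheres along the complex eigenvectors of $Z$.

**Theorem 4.1.** *If $Z=U^T\widetilde U$ is normal, then $d_\beta(U,\widetilde U)^2\ge\sum_j\varphi_\beta(\lambda_j)$.*

*Proof.* Let $v_1,\dots,v_p$ be an orthonormal basis of $\mathbb C^p$ with $v_j^*Z=\lambda_jv_j^*$. Fix $C\in\mathrm{Skew}(p)$ and a curve $X$ from $U$ to $\widetilde Ue^{-C}$. Each $X(t)v_j$ moves on the unit sphere of $\mathbb C^n$, and $\|\dot X\|_{\mathrm F}^2=\sum_j\|\dot Xv_j\|^2$. Hence
$$d_{\mathrm E}(U,\widetilde Ue^{-C})^2+b\|C\|_{\mathrm F}^2\ge\sum_j\Big[a\big(\operatorname{Re}(\lambda_j\,v_j^*e^{-C}v_j)\big)+b\|Cv_j\|^2\Big].$$
Let $\nu_j$ be the spectral measure of the Hermitian matrix $-iC$ at $v_j$. Then $v_j^*e^{-C}v_j=\int e^{-i\kappa}\,\mathrm d\nu_j$ and $\|Cv_j\|^2=\int\kappa^2\,\mathrm d\nu_j$. Lemma 3.1(c) and Lemma 2.1 finish the proof. ∎

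### 4.2. Attaining the lower bound

**Theorem 4.2.** *If $Z$ is normal and each of its negative real eigenvalues has even multiplicity, then $d_\beta(U,\widetilde U)^2=\sum_j\varphi_\beta(\lambda_j)$.*

*Proof.* We may assume that $Z$ is block diagonal, with blocks $re^{\theta J}$, $\theta\in[0,\pi]$, and scalar blocks $c\ge0$. Let $C$ be block diagonal, with blocks $\kappa J$ and $0$ respectively, where $\kappa$ attains $\varphi_\beta(re^{i\theta})$. Put $W=\widetilde Ue^{-C}$.

Each diagonal block of $U^TW$ has symmetric part $\cos\psi\,I$ for some $\psi\in[0,\pi]$. We have $\psi<\pi$, since otherwise $r=1$ and $\beta\theta^2\ge\pi^2$. Move the corresponding columns along
$$X_j(t)=\frac{\sin((1-t)\psi)\,U_j+\sin(t\psi)\,W_j}{\sin\psi},$$
or keep them fixed if $\psi=0$. Then $X_j^TX_j=I$, different blocks remain orthogonal, and each column has speed $\psi$. Therefore $d_{\mathrm E}(U,W)^2+b\|C\|_{\mathrm F}^2\le\sum_j\varphi_\beta(\lambda_j)$. Apply Lemma 2.1 and Theorem 4.1. ∎

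The curve $X(t)e^{tC}$ in this proof is thus a minimal geodesic. For the canonical metric and a single block near the identity, it is the geodesic studied by Wang and Lim [13]. Their result shows that the minimization in (3.1) cannot be replaced by an elementary formula.

The parity assumption is needed, as the column flips of [7, sec. 6.5] show.

**Proposition 4.3.** *Let $k\le p$ be odd and $\widetilde U=U\operatorname{diag}(-I_k,I_{p-k})$. Then $d_\beta(U,\widetilde U)^2=\beta k\pi^2+(1-\beta)\pi^2$.*

*Proof.* For "$\le$", rotate $k-1$ columns in pairs by the angle $\pi$, and simultaneously move the $k$th column along a half circle through a column of $U_\perp$.

For "$\ge$", take a minimal geodesic with initial velocity $UA+N$. Since $k$ columns reach their antipodes, $\|A\|_{\mathrm F}^2+\|N\|_{\mathrm F}^2\ge k\pi^2$. The exterior product of all the columns is a unit vector moving at speed $\|N\|_{\mathrm F}$. It also reaches its antipode, so $\|N\|_{\mathrm F}^2\ge\pi^2$. Add these inequalities with weights $\beta$ and $1-\beta$. ∎

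## 5. An upper bound on the $\beta$-distance by the eigenvalues for $\beta\le\frac12$

In this section, $\beta\le\frac12$. We reduce the problem to the diagonal blocks of a real Schur form of $Z$, and then treat the $2\times2$ blocks.

The reduction preserves $q:=n-p$. We call a $k\times k$ matrix *admissible* if it equals $U^T\widetilde U$ for a pair in $\mathrm{St}(k+q,k)$. For admissible $Z$, we write $D(Z):=d_\beta(U,\widetilde U)^2$. When $k=1$, the manifold is a sphere, so $D(c)=a(c)$.

### 5.1. Block triangular matrices

For $p\ge3$, the metrics with $\beta\le\frac12$ are exactly the nonnegatively curved members of the family [9]. The concavity in the next lemma is thus an instance of Toponogov's comparison theorem. We give a direct proof because we also need its formula.

**Lemma 5.1.** *Let $\gamma$ be the geodesic (2.1), and put $Y(X):=\Omega X+XK$. Then $\|Y(X)\|_\beta\le\|\Delta\|_\beta$ at every $X\in\mathrm{St}(n,p)$, and*
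$$d_\beta(U,\gamma(t))^2=\min_X\int_0^1\|\dot X(s)+tY(X(s))\|_\beta^2\,\mathrm ds, \tag{5.1}$$
*where $X$ ranges over the curves from $U$ to $W$. Consequently, $t\mapsto d_\beta(U,\gamma(t))^2-t^2\|\Delta\|_\beta^2$ is concave on $\mathbb R$.*

*Proof.* Put $S=X^T\Omega X$. Convexity of the squared norm, with weights $2\beta$ and $1-2\beta$, gives
$$\beta\|S+(1-2\beta)A\|_{\mathrm F}^2\le\tfrac12\|S\|_{\mathrm F}^2+\beta(1-2\beta)\|A\|_{\mathrm F}^2.$$
Hence
$$\|Y(X)\|_\beta^2=\beta\|S+K\|_{\mathrm F}^2+\|X_\perp^T\Omega X\|_{\mathrm F}^2\le\tfrac12\|\Omega\|_{\mathrm F}^2+\beta(1-2\beta)\|A\|_{\mathrm F}^2=\|\Delta\|_\beta^2 .$$
The map $X(s)\mapsto e^{st\Omega}X(s)e^{stK}$ is a bijection from the curves joining $U$ to $W$ onto those joining $U$ to $\gamma(t)$. The energy of the image is the integral in (5.1). Each such integral is a quadratic polynomial in $t$ with leading coefficient at most $\|\Delta\|_\beta^2$, and a minimum of concave functions is concave. ∎

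**Lemma 5.2.** *If $Z=\left[\begin{smallmatrix}Z_1&*\\0&Z_2\end{smallmatrix}\right]$ is admissible, with square diagonal blocks, then $Z_1$ and $Z_2$ are admissible and $D(Z)\le D(Z_1)+D(Z_2)$.*

*Proof.* Split $U=[U_1\ U_2]$ and $\widetilde U=[\widetilde U_1\ \widetilde U_2]$. The zero block says that $U_2^T\widetilde U_1=0$. Thus $U_1$ and $\widetilde U_1$ are frames in $\operatorname{col}(U_2)^\perp$, while $U_2$ and $\widetilde U_2$ are frames in $\operatorname{col}(\widetilde U_1)^\perp$. This proves admissibility.

Let $X_1$ be a minimal geodesic for the first pair, within its subspace. Let $\Delta_2=U_2A_2+N_2$ be the initial velocity of a minimal geodesic for the second pair, within its subspace. Apply Lemma 5.1 with $W=[\widetilde U_1\ U_2]$ and $\Delta=[0\ \Delta_2]$. Here
$$\Omega=2\beta U_2A_2U_2^T+N_2U_2^T-U_2N_2^T,\qquad\gamma(1)=\widetilde U .$$
In (5.1), take $t=1$ and $X=[X_1\ U_2]$. Then $\dot X=[\dot X_1\ 0]$ with $U_2^T\dot X_1=0$, while the first block column of $Y(X)$ is $-U_2N_2^TX_1$. Hence $\langle\dot X,Y(X)\rangle_\beta=0$, and the integral is at most $D(Z_1)+D(Z_2)$. ∎

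### 5.2. Blocks with nonreal eigenvalues

A $2\times2$ block need not be normal. We prescribe a path for its eigenvalues and lift that path to the manifold.

**Lemma 5.3.** *If an admissible $2\times2$ matrix $Z$ has nonreal eigenvalues $z,\bar z$, then $D(Z)\le2\varphi_\beta(z)$.*

*Proof.* If $|z|=1$, then $Z$ is orthogonal and Theorem 4.2 applies. So let $z=re^{i\theta}$ lie in the open upper half-disc $\mathbb D^+$. Let $\mathcal O$ be the open set of frames $X$ for which $T:=U^TX$ has an eigenvalue $\zeta(X)\in\mathbb D^+$. The map $\zeta$ is smooth on $\mathcal O$. For $g\in\mathbb C$, put
$$|g|_\zeta^2:=(1-|\zeta|^2)|g|^2+\tfrac1\beta\big(\operatorname{Im}(g\zeta)\big)^2 .$$

*Step 1: gradients of the eigenvalue.* Let $P$ be the spectral projector of $T$ at $\zeta$, and let $G:=gP+\bar g\bar P$, a real matrix. The derivative of $2\operatorname{Re}(g\zeta)$ in the direction $\Delta=XA+X_\perp B$ is
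$$\operatorname{Tr}(GU^T\Delta)=\operatorname{Tr}(GTA)+\operatorname{Tr}(GU^TX_\perp B).$$
Since $U^TX_\perp X_\perp^TU=I-TT^T$, we obtain
$$\|\operatorname{grad}2\operatorname{Re}(g\zeta)\|_\beta^2=\|G\|_{\mathrm F}^2+\Big(\frac1{2\beta}-1\Big)\|GT\|_{\mathrm F}^2-\frac1{2\beta}\operatorname{Tr}\big((GT)^2\big).$$
The eigenvalues of $G$ are $g,\bar g$, and those of $GT$ are $g\zeta,\overline{g\zeta}$. Schur's inequality [5] gives $\|G\|_{\mathrm F}^2\ge2|g|^2$ and $\|GT\|_{\mathrm F}^2\ge2|g\zeta|^2$. As $\beta\le\frac12$, it follows that
$$\|\operatorname{grad}2\operatorname{Re}(g\zeta)\|_\beta^2\ge2|g|_\zeta^2 . \tag{5.2}$$
In particular, $\zeta$ is a submersion on $\mathcal O$.

*Step 2: a path from $1$ to $z$.* Let $\kappa\in[0,\theta]$ attain $\varphi_\beta(z)$. Write $ze^{-i\kappa}=\cos\psi+iv\sin\psi$ with $\psi\in(0,\pi)$ and $v\in[0,1)$. Define
$$z(t):=e^{i\kappa t}(\cos\psi t+iv\sin\psi t),\qquad\text{so that}\quad1-|z(t)|^2=(1-v^2)\sin^2\psi t .$$
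If $v>0$, the argument of $z(t)$ increases strictly from $0$ to $\theta$. If $v=0$, then $\kappa=\theta$ and $\psi<\frac\pi2$, so the same is true. Thus $z(t)\in\mathbb D^+$ for $0<t\le1$. Moreover,
$$\dot z(t)=-(1-v^2)\,\psi\sin(\psi t)\,e^{i\kappa t}+i(v\psi+\kappa)\,z(t).$$
The Cauchy–Schwarz inequality and (2.3) now give, for all $g\in\mathbb C$,
$$\operatorname{Re}(g\dot z(t))\le\sqrt{(1-v^2)\psi^2+\beta(v\psi+\kappa)^2}\;|g|_{z(t)}\le\sqrt{\varphi_\beta(z)}\;|g|_{z(t)} . \tag{5.3}$$

*Step 3: the lift.* For $X\in\mathcal O$, let $V(t,X)$ be the tangent vector of least norm with $\mathrm d\zeta(V)=\dot z(t)$. It is smooth in $(t,X)$, and at each point it equals $\operatorname{grad}2\operatorname{Re}(g\zeta)$ for some $g$. When $\zeta(X)=z(t)$, (5.2) and (5.3) yield
$$\|V\|_\beta^2=2\operatorname{Re}(g\dot z(t))\le\sqrt{2\varphi_\beta(z)}\,\|V\|_\beta .$$
Solve $\dot X=V(t,X)$ backward from $X(1)=\widetilde U$. The solution satisfies $\zeta(X(t))=z(t)$. It exists on $(0,1]$, because preimages under $\zeta$ of compact subsets of $\mathbb D^+$ are compact. Its length is at most $\sqrt{2\varphi_\beta(z)}$. Finally, $X(t)\to U$ as $t\to0$, by (2.2). ∎

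### 5.3. Blocks with negative eigenvalues

Treated alone, a real eigenvalue $c$ costs $a(c)$. This exceeds $\varphi_\beta(c)$ by
$$\omega(c):=a(c)-\varphi_\beta(c)\ge0 .$$
By Lemma 3.1, $\omega=0$ on $[0,1]$ and $\omega(-1)=(1-\beta)\pi^2$. We pair the negative eigenvalues so that these excesses telescope.

**Lemma 5.4.** *The function $\omega$ is nonincreasing. If an admissible $2\times2$ matrix $Z$ has eigenvalues $c_1\le c_2<0$, then*
$$D(Z)\le\varphi_\beta(c_1)+\varphi_\beta(c_2)+\omega(c_1)-\omega(c_2).$$

*Proof.* We use twice that an even concave function is nonincreasing on $[0,\infty)$.

First apply Lemma 5.1 to the geodesic $\cos t\,U+\sin t\,U_\perp$ of $\mathrm{St}(4,2)$. By Theorem 4.2, the even function $2\varphi_\beta(\cos t)-2t^2$ is concave. It equals $-2\omega(\cos t)$ on $[0,\pi]$, which proves the first claim.

Next suppose that $c_1=c_2=c$. The admissible matrix $Ze^{tJ}$ has determinant $c^2$ and trace $2c\cos t+\operatorname{Tr}(ZJ)\sin t$. Its eigenvalues are therefore nonreal for all small $t\ne0$ of a suitable sign. Lemma 5.3 and continuity give $D(Z)\le2\varphi_\beta(c)$.

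In general, write $c_j=\cos\theta_j$, and assume that $Z=\left[\begin{smallmatrix}c_2&*\\0&c_1\end{smallmatrix}\right]$, with $U=[u_1\ u_2]$ and $\widetilde U=[\tilde u_1\ \tilde u_2]$. Since $q\ge1$, there is a unit vector $e$, orthogonal to $\tilde u_1$ and $u_2$, with $\tilde u_2=\cos\theta_1\,u_2+\sin\theta_1\,e$. The unit-speed geodesic $\gamma(t)=[\tilde u_1\ \ \cos t\,u_2+\sin t\,e]$ satisfies
$$U^T\gamma(t)=\begin{bmatrix}c_2&u_1^Te\,\sin t\\0&\cos t\end{bmatrix}.$$
Conjugation by $\operatorname{diag}(1,-1)$ changes $t$ into $-t$. Hence $d_\beta(U,\gamma(t))^2-t^2$ is even, and it is concave by Lemma 5.1. Comparing its values at $\theta_1\ge\theta_2$, and using the double eigenvalue at $t=\theta_2$, gives
$$D(Z)-\theta_1^2\le2\varphi_\beta(c_2)-\theta_2^2 .$$
This is the second claim. ∎

### 5.4. The upper bound

**Theorem 5.5.** *Let $\beta\le\frac12$, $n>p$ and $U,\widetilde U\in\mathrm{St}(n,p)$. Let $c_1\le\dots\le c_m$ be the negative real eigenvalues of $U^T\widetilde U$. Then*
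$$d_\beta(U,\widetilde U)^2\le\sum_{j=1}^p\varphi_\beta(\lambda_j)+\sum_{j=1}^m(-1)^{j+1}\omega(c_j)\le\sum_{j=1}^p\varphi_\beta(\lambda_j)+(1-\beta)\pi^2 .$$

*Proof.* Take a real Schur form in which $c_1,\dots,c_m$ appear consecutively. Group them into the blocks $(c_1,c_2),(c_3,c_4),\dots$, leaving $c_m$ alone if $m$ is odd. By Lemma 5.2, $D(Z)$ is at most the sum of $D$ over all diagonal blocks.

Bound the $2\times2$ blocks by Lemmas 5.3 and 5.4. For the scalar blocks, use $D(c)=\varphi_\beta(c)+\omega(c)$. This gives the first inequality. The second holds because $(1-\beta)\pi^2\ge\omega(c_1)\ge\dots\ge\omega(c_m)\ge0$. ∎

The first inequality is an equality for all pairs in Theorem 4.2. Both are equalities for the pairs in Proposition 4.3.

## 6. An upper bound on the $\beta$-distance near the Euclidean metric

The proof of Lemma 5.1 breaks down for $\beta>\frac12$. For $\beta$ close to $1$, we instead bound the Euclidean term in Lemma 2.1 by means of
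$$h(z):=\frac{\pi^2}3+4\operatorname{Re}\sum_{k\ge1}\frac{(-z)^k}{k^2}.$$
This function is continuous on the closed unit disc and harmonic inside. It satisfies $h(e^{i\theta})=\theta^2$ for $|\theta|\le\pi$.

**Lemma 6.1.** *If $n\ge2p$, then $d_{\mathrm E}(U,\widetilde U)^2\le\sum_jh(\lambda_j)$.*

*Proof.* Fix $m\ge2$. Egerváry's dilation [4] of $Z$ is the orthogonal map of $(\mathbb R^p)^{m+1}$ given by
$$Q(x_0,\dots,x_m)=\big(Zx_0+(I-ZZ^T)^{1/2}x_m,\ (I-Z^TZ)^{1/2}x_0-Z^Tx_m,\ x_1,\dots,x_{m-1}\big).$$
Append a diagonal entry $\pm1$ so that $\det Q=1$. If $E$ denotes the first $p$ columns of the identity, then $E^TQ^kE=Z^k$ for $1\le k\le m$.

Write $Q=e^\Omega$, with $\Omega$ real skew-symmetric and $\|\Omega\|_2\le\pi$. By the Fourier series of $\theta^2$, the curve $e^{t\Omega}E$ has Euclidean energy
$$\operatorname{Tr}(E^T\Omega^T\Omega E)=\frac{p\pi^2}3+4\sum_{k\ge1}\frac{(-1)^k}{k^2}\operatorname{Tr}(E^TQ^kE)\le\sum_jh(\lambda_j)+\frac{8p}m .$$
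By subsection 2.2, this bounds $d_{\mathrm E}(U,\widetilde U)^2$. Let $m\to\infty$. ∎

Put
$$\varepsilon:=1-\beta,\qquad\kappa_0:=\varepsilon\pi,\qquad\ell(z):=\tfrac12\beta\pi^2(1-\operatorname{Re}z).$$
The following scalar inequalities are proved in Appendix A.

**Lemma 6.2.** *Let $\frac9{10}\le\beta<1$ and $|z|\le1$.*

*(a) $h(z)\le\ell(z)$ if $\operatorname{Re}z\ge0$ or $z\in[-1+2\varepsilon,0]$.*

*(b) $h(-1+\eta)\le\ell(-1+\eta)+\pi^2(\varepsilon-\eta/2)$ for $0\le\eta\le2\varepsilon$.*

*(c) $h(ze^{-i\kappa_0})+b\kappa_0^2\le\ell(z)$ if $\operatorname{Re}z\le0\le\operatorname{Im}z$.*

**Theorem 6.3.** *Let $\frac9{10}\le\beta<1$ and $n\ge2p$. For all $U,\widetilde U\in\mathrm{St}(n,p)$,*
$$d_\beta(U,\widetilde U)^2\le\frac{\beta\pi^2}4\|U-\widetilde U\|_{\mathrm F}^2+(1-\beta)\pi^2 .$$
*In particular, $M_\beta(2\sqrt k)=\pi\sqrt{\beta k+1-\beta}$ for every odd $k\le p$.*

*Proof.* Let $c_1\le\dots\le c_m$ now be the eigenvalues of $Z$ in $[-1,-1+2\varepsilon)$. Pair them in a real Schur form as in Theorem 5.5. We choose $C$ block diagonal, with a block $tJ$ for each $2\times2$ diagonal block $T$ of $Z$, and zero elsewhere. Lemmas 2.1 and 6.1 give
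$$d_\beta(U,\widetilde U)^2\le\sum_jh\big(\lambda_j(Ze^{-C})\big)+b\|C\|_{\mathrm F}^2 .$$
The right side is a sum of contributions of the diagonal blocks. We compare it with $\sum_j\ell(\lambda_j)=\frac{\beta\pi^2}4\|U-\widetilde U\|_{\mathrm F}^2$.

Write $T=xI+wJ+S$, with $S$ symmetric and traceless. Then $\det T\le x^2+w^2$, and
$$\det(Te^{-tJ})=\det T,\qquad\tfrac12\operatorname{Tr}(Te^{-tJ})=x\cos t+w\sin t .$$
We always choose the sign of $t$ so that $w\sin t\ge0$.

*Case 1: eigenvalues $z=x+iy$ and $\bar z$, with $x<0<y$.* Here $|w|\ge y$. As $|t|$ goes from $0$ to $\kappa_0$, the half-trace goes from $x$ to at least $x\cos\kappa_0+y\sin\kappa_0\ge x$. Hence, for some $|t|\le\kappa_0$, the eigenvalues of $Te^{-tJ}$ are $ze^{-i\kappa_0}$ and its conjugate. By Lemma 6.2(c), the block contributes at most $2\ell(z)$.

*Case 2: a real pair $c\le c'$.* Put $r=\sqrt{cc'}$, so that $\frac45\le r\le|x|$. Define $t_0\in[\kappa_0,\frac\pi2)$ by $|x|\cos t_0=r\cos\kappa_0$. As in Case 1, some $|t|\le t_0$ produces the eigenvalues $-re^{\pm i\kappa_0}$.

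The derivative of $t^2$ with respect to $\sec t$ is $2t\cos^2t/\sin t$, which is at most $2\cos\kappa_0$ on $[\kappa_0,t_0]$. Therefore
$$t_0^2-\kappa_0^2\le2\Big(\frac{|x|}r-1\Big)\le\frac{x^2-r^2}{r^2}=\frac{(c'-c)^2}{4r^2}.$$
Since $b\le1/\varepsilon$ and $c'-c\le2\varepsilon$, we get $2b(t_0^2-\kappa_0^2)\le2(c'-c)$. By Lemma 6.2(c) at $z=-r$, the block contributes at most
$$2\ell(-r)+2(c'-c)\le\ell(c)+\ell(c')+2(c'-c).$$

*Case 3: all other blocks.* Take the block of $C$ to be zero. By Lemma 6.2(a), there is no excess, except possibly at an unpaired $c_m$.

If $m=0$, we are done. Otherwise put $\eta=1+c_m$. The excesses in Case 2 add up to at most $2\eta$. By Lemma 6.2(b), the total excess is at most $2\eta+\pi^2(\varepsilon-\eta/2)\le\varepsilon\pi^2$.

The last claim follows from Proposition 4.3. ∎

## 7. The largest $\beta$-distance given the Frobenius distance

### 7.1. Summary of the bounds

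**Theorem 7.1.** *Let $n\ge2p$, $\delta\in[0,2\sqrt p]$ and $s=\delta^2/(4p)$.*

*(a) For all $\beta\in(0,1)$, we have $M_\beta(\delta)^2\ge pF_\beta(s)-\pi^2$. The term $\pi^2$ can be dropped if $F_\beta(s)=f_\beta(s)$.*

*(b) For $\beta\in(0,\frac12]\cup[\frac9{10},1)$, we have $M_\beta(\delta)^2\le pF_\beta(s)+(1-\beta)\pi^2$, with equality if $p$ is odd and $\delta=2\sqrt p$. For $\beta\le\frac12$, this holds for all $n>p$.*

*Proof.* (a) There is an interval $[s_-,s_+]\ni s$ on which $F_\beta$ is affine and at whose endpoints $F_\beta=f_\beta$. If $F_\beta(s)=f_\beta(s)$, take it to be a point. Choose $s_1,\dots,s_p$ in this interval, with sum $ps$, so that at most one of them is not an endpoint.

A pair with $Z=\operatorname{diag}(1-2s_j)$ has Frobenius distance $\delta$. By Theorem 4.1, its squared distance is at least
$$\sum_jf_\beta(s_j)=pF_\beta(s)-\sum_j\big(F_\beta(s_j)-f_\beta(s_j)\big).$$
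At most one term of the last sum is nonzero, and it is at most $\pi^2$ by (3.2).

(b) Let $\beta\le\frac12$, and put $s_j=(1-\operatorname{Re}\lambda_j)/2$. Lemma 3.1(b), concavity and (2.2) give
$$\sum_j\varphi_\beta(\lambda_j)\le\sum_jf_\beta(s_j)\le pF_\beta(s).$$
Now apply Theorem 5.5. For $\beta\ge\frac9{10}$, apply Theorem 6.3 and (3.2). The equality case is Proposition 4.3 with $k=p$, since $F_\beta(1)=\beta\pi^2$. ∎

When both parts apply and $\delta>0$, (3.2) gives
$$\Big|M_\beta(\delta)-\sqrt{pF_\beta(s)}\Big|\le\frac{2\pi}{\sqrt\beta\,\delta}.$$
The error in the distance itself thus tends to zero as $\delta$ grows, uniformly in $n$ and $p$.

### 7.2. The canonical metric

For real $c$, the substitution $u=\cos\kappa$ turns (3.1) into the convex problem
$$\varphi_\beta(c)=\min_{-1\le u\le1}\{a(cu)+b\,a(u)\}. \tag{7.1}$$
We solve it for $b=1$. Let $\psi_0\approx2.029$ be the root of $\tan\psi=-\psi$ in $(\frac\pi2,\pi)$. The length $\sqrt2\,\psi_0$ is the distance to the conjugate point found in [1]. For $\kappa\in(0,\frac\pi2)$, define $\psi\in(\frac\pi2,\psi_0)$ and $s(\kappa)$ by
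$$\psi\cot\psi+\kappa\cot\kappa=0,\qquad s(\kappa):=\frac12\Big(1-\frac{\cos\psi}{\cos\kappa}\Big).$$

**Proposition 7.2.** *The function $s(\kappa)$ increases from $s_0:=\sin^2(\psi_0/2)$ to $1$, and $f_{1/2}(s(\kappa))=\psi^2+\kappa^2$. The ratio $f_{1/2}(s)/s$ has a unique maximizer $s_*$. If $\Lambda$ is its maximum, then*
$$F_{1/2}(s)=\begin{cases}\Lambda s&\text{if }s\le s_*,\\ f_{1/2}(s)&\text{if }s\ge s_*,\end{cases}\qquad 5.802<\Lambda<5.807 .$$

*Proof.* Write $f=f_{1/2}$. If $c=\cos\theta$ with $0<\theta\le\psi_0$, the derivative in (7.1) at $u=1$ is $-2(\theta\cot\theta+1)\le0$. So $f(s)=a(1-2s)$ on $[0,s_0]$, and $f$ is convex there.

As $\kappa$ increases, $\psi$ decreases from $\psi_0$ to $\frac\pi2$. Hence
$$c=\frac{\cos\psi}{\cos\kappa}=-\frac{\kappa/\sin\kappa}{\psi/\sin\psi}$$
decreases from $\cos\psi_0$ to $-1$. This identity also says that $u=\cos\kappa$ is a critical point of (7.1), and therefore a minimizer. It follows that
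$$f(s(\kappa))=\psi^2+\kappa^2,\qquad f'(s(\kappa))=\frac{4\psi\cos\kappa}{\sin\psi}.$$
The derivative decreases strictly to $0$, so $f$ is strictly concave on $[s_0,1]$. On that interval, $sf'(s)-f(s)$ decreases strictly from $2\psi_0\tan(\psi_0/2)-\psi_0^2>0$ to $-\pi^2/2$. Its unique zero is $s_*$, and the formula for $F_{1/2}$ follows.

At $\kappa=0.806$, one finds $\psi\approx1.94864$, $s\approx0.76641$, $f(s)/s\approx5.8022$ and $f'(s)\approx5.8065$. Thus $s<s_*$, and $f(s)/s<\Lambda=f'(s_*)<f'(s)$. ∎

Numerically, $s_*\approx0.7665$. The function $\sqrt{pF_{1/2}(\delta^2/4p)}$ is therefore linear in $\delta$ up to $\delta\approx1.751\sqrt p$, after which it flattens.

**Corollary 7.3.** *Let $L:=\sqrt\Lambda/2=1.204\ldots$. For all $n>p$ and $U,\widetilde U\in\mathrm{St}(n,p)$,*
$$d_{\mathrm c}(U,\widetilde U)^2\le L^2\|U-\widetilde U\|_{\mathrm F}^2+\frac{\pi^2}2 .$$
*No smaller $L$ works for all $(n,p)$, whatever constant replaces $\pi^2/2$.*

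*Proof.* The bound is Theorem 7.1(b) with $F_{1/2}(s)\le\Lambda s$. For $n=2p$ and $Z=(1-2s_*)I_p$, Theorem 4.1 gives $d_{\mathrm c}^2\ge L^2\delta^2$, while $\delta^2=4ps_*$ is unbounded. ∎

Some lower bound on $n-p$ is needed in Theorem 7.1(a). Indeed, choose a skew-symmetric $\Omega$ with $e^\Omega U=\widetilde U$ and $\|\Omega\|_2\le\pi$. Then
$$d_{\mathrm c}(U,\widetilde U)^2\le\tfrac12\|\Omega\|_{\mathrm F}^2\le\tfrac{\pi^2}8\|I_n-e^\Omega\|_{\mathrm F}^2\le\tfrac{\pi^2}8\big(\delta^2+4(n-p)\big),$$
and $\pi^2/8<L^2$.

The canonical case also controls the values of $\beta$ missing from Theorem 7.1(b).

**Corollary 7.4.** *For $\frac12<\beta<\frac9{10}$, $n\ge2p$ and $s=\delta^2/(4p)$,*
$$pF_\beta(s)-\pi^2\le M_\beta(\delta)^2\le1.18\,pF_\beta(s)+\beta\pi^2 .$$

*Proof.* The left inequality is Theorem 7.1(a). By [7, Thm. 3.2] and Corollary 7.3, $d_\beta^2\le2\beta d_{\mathrm c}^2\le2\beta\Lambda ps+\beta\pi^2$. Now use (3.2) and $2\Lambda/\pi^2<1.18$. ∎

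### 7.3. The diameter for $\beta<\frac12$

Under the Euclidean metric with $n\ge 2p$, the farthest point from $U$ is $-U$ [7, Thm. 6.6]. This fails for $\beta<\frac12$.

**Corollary 7.5.** *Let $\beta<\frac12$ and $n\ge2p$. Then*
$$0\le\operatorname{diam}_\beta(\mathrm{St}(n,p))^2-\frac{p\pi^2}{4(1-\beta)}\le(1-\beta)\pi^2 .$$
*If $p$ is even, or large enough in terms of $\beta$, then $-U$ is not a farthest point from $U$.*

*Proof.* The choice $u=0$ in (7.1) gives $f_\beta\le(1+b)\pi^2/4=\pi^2/(4(1-\beta))$. The upper bound then follows from Theorem 7.1(b).

For $c=-b$, the point $u=0$ is critical in (7.1), so $\varphi_\beta(-b)=\pi^2/(4(1-\beta))$. Theorem 4.1 with $Z=-bI_p$ gives the lower bound.

Finally, by Theorem 4.2 and Proposition 4.3, $d_\beta(U,-U)^2$ equals $\beta p\pi^2$ for even $p$ and $\beta p\pi^2+(1-\beta)\pi^2$ for odd $p$. The last claim follows from $4\beta(1-\beta)<1$. ∎

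## 8. Conclusion

For $n\ge2p$ and $\beta\in(0,\frac12]\cup[\frac9{10},1)$, Theorem 7.1 gives the best upper bound on $d_\beta^2$ by the Frobenius distance, up to an absolute additive constant. Under the canonical metric, the slope $\frac\pi2$ of [7] drops to $1.204\ldots$ at large distances, and no further. For $\beta\le\frac12$, Theorem 5.5 also gives logarithm algorithms a search radius adapted to each pair, at the price of one eigenvalue computation and $p$ scalar minimizations. Whether Theorem 7.1(b) extends to $\frac12<\beta<\frac9{10}$ remains open.

## Appendix A. Proof of Lemma 6.2

Here $0<\varepsilon\le\frac1{10}$. Differentiating the series of $h$ gives, at $z=re^{i\theta}$,
$$r\,\partial_rh=-4\log|1+z|. \tag{A.1}$$
In particular, $h\le h(0)=\pi^2/3$ on the right half-disc.

**Parts (a) and (b).** On the imaginary diameter, $h\le\pi^2/3\le\beta\pi^2/2=\ell$. On the arc $|\theta|\le\frac\pi2$,
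$$\ell=\beta\pi^2\sin^2(\theta/2)\ge2\beta\theta^2\ge h.$$
By the maximum principle, $h\le\ell$ on the right half-disc.

The function $k(r):=h(-r)-\ell(-r)$ is convex on $[0,1]$, with $k(0)<0$ and $k(1)=\varepsilon\pi^2$. By (A.1),
$$k(1-2\varepsilon)\le2\varepsilon\pi^2+4\int_0^{2\varepsilon}\log t\,\mathrm dt\le2\varepsilon\big(\pi^2-4-4\log5\big)<0 .$$
Convexity on $[0,1-2\varepsilon]$ completes (a), and convexity on $[1-2\varepsilon,1]$ gives (b).

**Part (c).** Since $b\kappa_0^2=\beta\varepsilon\pi^2$, we must show that the harmonic function
$$H(z):=\ell(z)-h(ze^{-i\kappa_0})-\beta\varepsilon\pi^2$$
is nonnegative on the upper left quarter-disc. It suffices to check the three boundary pieces.

On the imaginary radius, $ze^{-i\kappa_0}$ lies in the right half-disc. Hence $H\ge\pi^2(\frac\beta2-\frac13-\beta\varepsilon)>0$.

On the arc $z=e^{i(\pi-\eta)}$, $0\le\eta\le\frac\pi2$,
$$H=2\beta\pi\eta-\eta^2-\beta\pi^2\sin^2(\eta/2)\ge\pi\eta\Big(2\beta-\frac12-\frac{\beta\pi^2}8\Big)\ge0 .$$

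On the negative radius, we have $H(0)>0$ and $H(-1)=0$. Put $\mu=\beta\pi^2/4>2$. By (A.1), the derivative of $r\mapsto H(-r)$ has the sign of
$$g(r):=1-2r\cos\kappa_0+r^2-e^{-\mu r}.$$
We have $g(0)=0$ and $g'(0)>0$. Also $g(1)\le\kappa_0^2-e^{-\mu}<0$, because $\varepsilon^2\pi^2e^{(1-\varepsilon)\pi^2/4}$ increases on $(0,\frac1{10}]$ and is below $0.92$ at $\varepsilon=\frac1{10}$.

Since $g(r)\to+\infty$, the function $g$ vanishes at $0$, somewhere in $(0,1)$, and somewhere in $(1,\infty)$. As $g'''>0$, it has no other zero. Thus $H(-r)$ first increases and then decreases on $[0,1]$, so it is nonnegative there. ∎

## References

[1] P.-A. Absil and S. Mataigne, *The ultimate upper bound on the injectivity radius of the Stiefel manifold*, arXiv:2403.02079.

[2] J. Cheeger, *Some examples of manifolds of nonnegative curvature*, J. Differential Geom. 8 (1973), 623–628.

[3] A. Edelman, T. A. Arias and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl. 20 (1998), 303–353.

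[4] E. Egerváry, *On the contractive linear transformations of n-dimensional vector space*, Acta Sci. Math. (Szeged) 15 (1954), 178–182.

[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[6] K. Hüper, I. Markina and F. Silva Leite, *A Lagrangian approach to extremal curves on Stiefel manifolds*, J. Geom. Mech. 13 (2021), 55–72.

[7] S. Mataigne, P.-A. Absil and N. Miolane, *Bounds on the geodesic distances on the Stiefel manifold for a family of Riemannian metrics*, Linear Algebra Appl. 730 (2026), 1–34; arXiv:2408.07072.

[8] S. Mataigne, R. Zimmermann and N. Miolane, *An efficient algorithm for the Riemannian logarithm on the Stiefel manifold for a family of Riemannian metrics*, SIAM J. Matrix Anal. Appl. 46 (2025), 879–905.

[9] D. Nguyen, *Curvatures of Stiefel manifolds with deformation metrics*, arXiv:2105.01834.

[10] R.-A. Pitaval, L. Wei, O. Tirkkonen and C. Hollanti, *Density of spherically-embedded Stiefel and Grassmann codes*, arXiv:1607.03132.

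[11] T. Sakai, *Cut loci of Berger's spheres*, Hokkaido Math. J. 10 (1981), 143–155.

[12] J. Stoye, S. Mataigne, P.-A. Absil and R. Zimmermann, *Shortest geodesic loops, sectional curvature, and injectivity radius of the Stiefel manifold*, arXiv:2511.01563.

[13] R. T. Wang and L.-H. Lim, *No closed-form formula for Stiefel geodesics*, arXiv:2610.37568.

[14] R. Zimmermann and K. Hüper, *Computing the Riemannian logarithm on the Stiefel manifold: metrics, methods, and performance*, SIAM J. Matrix Anal. Appl. 43 (2022), 953–980.
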